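# Stable Recurrent Models Have Feed-forward Approximations Under Every Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller and Hardt showed that a $\lambda$-contractive recurrent model and its truncation to $k$ inputs stay within distance $O(N^{\beta+1}k\lambda^k)$ during $N$ steps of gradient descent with step size $1/t$. Here $\beta$ is the smoothness of the objective. We remove the restrictions on the step size and the optimizer for analytic models, such as tanh networks, trained on fresh inputs with a regular density. For every $\mu>\lambda$, the laws of the two training runs are within total variation distance $O(\sqrt N\mu^k)$. Context length $(1+o(1))\log_{1/\lambda}(\sqrt N/\varepsilon)$ therefore suffices to couple the runs so that their weights are identical with probability $1-\varepsilon$. The leading constant is optimal. The result holds for every initialization and every loss, and no noise is added to the gradients.

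## 1 Introduction

A stable recurrent model forgets its distant inputs, so a feed-forward model with a short window can reproduce its predictions. Reproducing its training is harder, because the optimizer may amplify small errors in the gradient.

The main theorem of Miller and Hardt [11] controls this amplification for projected gradient descent with step size $1/t$. After $N$ steps, the recurrent and truncated weights differ by $O(N^{\beta+1}k\lambda^k)$, where $\beta=O((1-\lambda)^{-3})$. Predictions then agree within $\varepsilon$ at a context length of about $\log_{1/\lambda}(N^{\beta+1}/\varepsilon)$. For a constant step size, the same argument requires a context length linear in $N$, and their experiments suggest that the $1/t$ decay is needed. This leaves out constant steps, momentum and adaptive methods.

> *Does the equivalence of recurrent and feed-forward training depend on the stability of the optimizer?*

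For analytic models with continuously distributed inputs, we show that it does not. The effect of the distant past on the state and its derivatives can usually be reproduced *exactly* by a small change in the recent inputs. This change barely alters the input distribution. The optimizer thus sees gradients with almost the same law in both runs, however unstable its dynamics may be.

Relative to [11], we add analyticity and randomness in the inputs, and we compare the runs in distribution. We prove that logarithmic context fails at constant step size if any one of these three changes is undone.

### 1.1 Contributions

1. We prove that context length $(1+o(1))\log_{1/\lambda}(\sqrt N/\varepsilon)$ suffices for every optimizer that uses states and their first derivatives. The smoothness $\beta$ no longer appears.
2. We extend the result to a bounded number of passes over a fixed random data set, with $N$ in place of $\sqrt N$.
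3. We give a lower bound matching the first result, and examples showing why its assumptions are needed.

## 2 Analytic Stable Models and Their Training

This section defines the models, the data and the training procedures we consider.

### 2.1 Defining analytic stable models

Weights range over a compact set $\Theta\subset\mathbb R^m$, and inputs over $X=[-B,B]^d$. Starting from state $0$, the model applies the update $h\leftarrow\phi_w(h,x)$ to each input in turn. States are measured in the $\ell_2$ or the $\ell_\infty$ norm.

**Definition 1.** Let $\lambda\in(0,1)$. The model is *analytic and $\lambda$-stable* if the following hold.

- The map $(w,h,x)\mapsto\phi_w(h,x)$ is real analytic on $\Omega\times\mathbb R^n\times\mathbb R^d$ for some open $\Omega\supset\Theta$, and $\phi_w(0,0)=0$ for all $w\in\Omega$.
- There is a compact convex set $\mathcal H\ni0$ such that $\phi_w(h,x)\in\mathcal H$ and $\|\partial_h\phi_w(h,x)\|\le\lambda$ on $\Theta\times\mathcal H\times X$.

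The normalization $\phi_w(0,0)=0$ is also used in [11]. A model that is $\lambda$-contractive in their sense satisfies the second condition with $\mathcal H$ a large ball. Examples include linear systems and the network $\tanh(Wh+Ux)$, both with $\|W\|\le\lambda$. LSTMs without biases qualify when they contract in $\ell_\infty$ on an invariant box.

We index inputs by *age*, so $x_1$ is the most recent entry of $x=(x_1,\dots,x_T)$. Let $h(w,x)$ be the final state, and put
$$Z_w(x)=\big(h(w,x),\ \partial_wh(w,x)\big).$$
Appending older inputs equal to zero does not change $Z_w$. In particular, the truncated model computes $Z_w(x^{\le k})$, where $x^{\le k}$ has all inputs of age greater than $k$ set to zero.

The predictions are $y=f_w(h(w,x))$ and $y^k=f_w(h(w,x^{\le k}))$, where each $f_w$ is $L_f$-Lipschitz.

### 2.2 Defining training procedures

**Definition 2.** Let $\sigma\in(0,1]$. A density $q$ on $\mathbb R^{dT}$, supported in $X^T$, is *$\sigma$-diffuse* if $\sqrt q$ is $C^1$ and, for every scalar coordinate $i$,

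- the conditional density of that coordinate given all the others is at most $1/\sigma$, and
- $\mathbb E_q|\partial_i\log q|^4\le\sigma^{-4}$.

The coordinates may be dependent, and the sequence need not be stationary.

A *training procedure* makes $N$ queries. At step $t$, it chooses weights $w\in\Theta$ using a random seed and everything it has seen. A label $\omega_t$ is drawn from a law that may depend on this history. Conditionally on $\omega_t$ and everything earlier, a sequence $x$ is drawn from a $\sigma$-diffuse density $q_{\omega_t}$. The procedure receives $\omega_t$ and the answer $Z_w(x)$. In the truncated run, the answer is $Z_w(x^{\le k})$ instead. Finally, the procedure outputs weights in $\Theta$.

The *transcript* records the seed, labels, queries, answers and output. All spaces are standard Borel and all maps are measurable.

**Stochastic gradient methods.** The answer determines the value and gradient of any differentiable loss $p(w,h;\omega)$. The definition therefore covers SGD, momentum, Adam, clipping and Gauss–Newton methods, with arbitrary step sizes and projection onto $\Theta$. With minibatches, $N$ counts examples.

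**Gradient descent on a fixed sequence.** Take any sequence with entries in $[-B+1,B-1]$. At each step, add independent jitter to its coordinates, with density proportional to $(1-u^2/\rho^2)^4$ on $[-\rho,\rho]$, where $\rho\le1$. This density is at most $2/\rho$, and its score has fourth moment $2016/\rho^4$. The jittered sequence is thus $(\rho/7)$-diffuse.

## 3 Recurrent and Truncated Training Are Indistinguishable

In this section, we compare a single query in the two runs and then compare the whole runs. We fix an analytic $\lambda$-stable model and a number $\mu\in(\lambda,1)$. Unless stated otherwise, constants depend only on $\mu$ and the model, including $\Theta$ and $B$. Proofs are in Appendix A.

### 3.1 Recent inputs can imitate distant ones

For a linear system, $h=\sum_jW^{j-1}Ux_j$. By the Cayley–Hamilton theorem, the contribution of the old inputs to $h$ equals that of a shift in the $n$ most recent ones. The shift stays small even as the system approaches an uncontrollable one.

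Our first lemma is a non-linear version of this fact. Uniformity in $w$ is essential, since training may move toward degenerate weights. We write $|j|$ for the age of a scalar input coordinate $j$.

**Lemma 1.** *There are an integer $\ell$ and constants $C,\kappa,r>0$ with the following property. Let $w\in\Theta$ be such that $Z_w$ is not constant. Then there are a set $J$ of coordinates of age at most $\ell$ and analytic functions $M$ and $m_{ij}$, defined on finitely supported sequences with entries in $(-B-r,B+r)$, such that:*

*(a) $M\,\partial_jZ_w=\sum_{i\in J}m_{ij}\,\partial_iZ_w$ wherever $M\ne0$, for every coordinate $j$.*

*(b) $|M|\le C$, and $|\partial_jM|$, $|m_{ij}|$ and $|\partial_lm_{ij}|$ are at most $C\mu^{|j|}$, for all $i\in J$ and all $j,l$.*

*(c) For any fixed inputs in $X$ of age greater than $\ell$, and any $\eta\in(0,1)$,*
$$\operatorname{vol}\{(x_1,\dots,x_\ell)\in X^\ell:|M(x)|\le\eta\}\le C\eta^\kappa.$$

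### 3.2 Approximating a single query

Lemma 1 lets a block of $\ell$ inputs absorb the distant past, unless $M$ is small. When it is small, we try the next block. Older blocks need larger corrections, but the chance of reaching them decays faster than the corrections grow.

Let $\operatorname{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$ denote Hellinger distance. We apply it to random variables through their laws.

**Proposition 1.** *There is a constant $c$ such that, for all $w\in\Theta$, all $k$ and $T$, and every $x$ with a $\sigma$-diffuse density,*
$$\operatorname{Hel}\big(Z_w(x),Z_w(x^{\le k})\big)\le(2/\sigma)^c\mu^k.$$

The answers need not have densities. Their laws may be supported on lower-dimensional sets that vary with $w$.

### 3.3 Approximating an entire training run

Squared Hellinger distances accumulate at most linearly over the queries. This gives our main result.

**Theorem 1.** *For every training procedure with $N$ queries and $\sigma$-diffuse inputs, the recurrent and truncated transcripts are within total variation distance*
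$$(2/\sigma)^c\sqrt N\,\mu^k.$$
*Consequently, there is a constant $c'$, depending only on the model, $\mu$ and $L_f$, such that if*
$$k\ge\log_{1/\mu}\frac{\sqrt N}{\varepsilon}+c'\log\frac2\sigma,$$
*the runs can be coupled so that the following holds with probability at least $1-\varepsilon$. Their weights are identical at every step, and the trained models satisfy $\|y-y^k\|\le\varepsilon$ on every input sequence with entries in $X$.*

Since $\mu>\lambda$ is arbitrary, for a fixed model and $\sigma$ it suffices to take $k=(1+o(1))\log_{1/\lambda}(\sqrt N/\varepsilon)$ as $N/\varepsilon\to\infty$.

For projected gradient descent on a fixed sequence with jitter $\rho$, Theorem 1 gives $k=O(\log(N/(\varepsilon\rho)))$ for all step sizes and initializations. The jitter may therefore be polynomially small in $N$ while the context stays logarithmic.

### 3.4 Approximation with reused data

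The randomness of the data set alone suffices for several epochs. Consider $N$ labeled sequences that are independent and $\sigma$-diffuse conditionally on the labels. The procedure knows the labels and chooses both an example and weights at each step.

**Theorem 2.** *Suppose each example is queried at most $E$ times, and one of the following holds.*

- *The queried weights lie in a fixed countable set, as they do in finite precision.*
- *The order of the examples is determined by the seed, and the weights are continuous functions of the earlier answers.*

*Then the two transcripts are within total variation distance $CN\mu^k$, where $C$ depends only on the model, $\mu$, $\sigma$ and $E$.*

## 4 Lower Bounds

We first show that the leading term in Theorem 1 is optimal, even for the $1/t$ schedule. Proofs are in Appendix B.

**Proposition 2.** *For every $\lambda\in(0,1)$, there are a scalar linear $\lambda$-stable model, a quadratic loss and diffuse inputs with the following property. For all $N$ and $T>k$, the outputs of recurrent and truncated SGD with step size $1/t$ are at total variation distance at least*
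$$\tfrac14\min\{1,\tfrac12(1-\lambda)\sqrt N\lambda^k\}.$$

For $\varepsilon<1/4$, the coupling in Theorem 1 thus requires $k\ge\log_{1/\lambda}(\sqrt N/\varepsilon)-O_\lambda(1)$. Next, we examine each departure from the setting of [11].

**Proposition 3.** *Fix $\lambda\in(0,1)$. In each case below, there are a $\lambda$-contractive model, a polynomial loss and $\varepsilon_0>0$ with the following property. For every $k$ and all large $T$, projected gradient descent with step size $1$ gives $|y-y^k|\ge\varepsilon_0$ with probability at least $1/2$, after some $N\le2+k\log_3(1/\lambda)$ steps.*

*(i) The model is analytic and the inputs are diffuse, but both runs receive the same draws.*

*(ii) The model is analytic, but the inputs are deterministic.*

*(iii) The inputs are diffuse and the coupling is arbitrary, but the model is only $C^\infty$.*

In each case, tracking the first $N$ steps requires $k=\Omega(N)$.

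## 5 How Large Are the Constants?

The leading term of Theorem 1 is explicit. Its additive constant comes from a Noetherian argument, and we have no effective bound on it.

Some dependence on the model is unavoidable. In a shift register of length $n$, truncation to $k<n$ sets the last coordinate to zero, which one query detects. Likewise, the constant in Theorem 2 must depend on $E$. For $h=\sum_jw^{j-1}x_j$, any $k+1$ queries at distinct weights on one sequence almost surely reveal whether it was truncated. It remains open whether the additive context for tanh networks is polynomial in their width.

## 6 Related Work

The closest result is that of Miller and Hardt [11], which builds on the stability analysis of [8]. Their theorem needs neither analyticity nor randomness, and it compares runs on identical inputs. Proposition 3 shows that this form of the statement does not extend to arbitrary step sizes.

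For truncated backpropagation, Tallec and Ollivier [17] remove the bias by randomizing the truncation, and Aicher, Foti and Fox [2] control it adaptively. Massé and Ollivier [10] prove local convergence. Schiller et al. [15] bound the loss in performance from optimizing over subsequences. Schiller and Müller [16] prove two-sided gradient error bounds and deduce approximate stationarity, as well as near-optimality under a Polyak–Łojasiewicz condition. These results do not compare entire training runs of a general optimizer.

When Gaussian noise is added to the gradient, comparing runs in relative entropy or Hellinger distance is standard [13, 14]. We use the same accumulation step. Our difficulty is that the randomness reaches the gradient through a degenerate non-linear map.

The tools for this come from several sources. Cancelling a perturbation by shifting the driving noise is a Malliavin calculus technique, used for example by Hairer and Mattingly [7]. It is combined with analyticity and bounded noise in [9], and analytic images of measures are studied in [1]. Mokkadem [12] and Boussama, Fuchs and Stelzer [3] use algebraic geometry to prove mixing for a fixed degenerate Markov chain. Obtaining estimates uniform in a parameter from a finitely generated ideal is the Bautin ideal method; see Françoise and Yomdin [5]. To our knowledge, Proposition 1 is new in reaching every rate above the contraction rate, uniformly in the weights and without a controllability assumption.

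## A Proofs from Section 3

The constant $C$ may change from line to line. It never depends on $w$, $k$, $T$ or $N$. Until Section A.4, it does not depend on $\sigma$ either.

### A.1 Three facts about analytic functions

Let $U_r\subset\mathbb C^m$ be the open $r$-neighborhood of $\Theta$. Let $X_r\subset\mathbb C^d$ consist of the vectors whose coordinates all have distance less than $r$ from $[-B,B]$.

**Lemma 2.** *There is $r>0$ such that, for every $T$, the map $Z$ extends holomorphically to $U_r\times X_r^T$, where*
$$\|\partial_jZ\|\le C\mu^{|j|},\qquad\|\partial_l\partial_jZ\|\le C\mu^{\max(|j|,|l|)}.$$

*Proof.* Extend $\phi$ holomorphically to a complex neighborhood of the compact set $\Theta\times\mathcal H\times X$. A real matrix has the same $\ell_2$ or $\ell_\infty$ operator norm over $\mathbb C$ as over $\mathbb R$. After shrinking the neighborhood, we may therefore assume that $\|\partial_h\phi\|\le\mu$ and that the other first derivatives are bounded.

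Given $(w,x)\in U_r\times X_r^T$, compare its states with those generated by nearest points of $\Theta$ and $X^T$. The distance starts at zero and obeys $e_{\rm next}\le\mu e+Cr$. It stays at most $Cr/(1-\mu)$, so for small $r$ the complex trajectory remains in the neighborhood.

Thus $h$ is holomorphic, and the chain rule gives $\|\partial_jh\|\le C\mu^{|j|}$. Halve $r$ and apply Cauchy's estimates in $w$ and in coordinate $l$. Symmetry of second derivatives gives the maximum in the exponent. The extensions for different $T$ are compatible, because $\phi_w(0,0)=0$ persists under analytic continuation. ∎

The next lemma is a form of Cartan's classical theorem on closedness of ideals [6].

**Lemma 3.** *Let $\mathcal A$ be a nonempty family of holomorphic functions on $U_r$. There are $a_1,\dots,a_p\in\mathcal A$ and $C$ with the following property. Every bounded $g$ in the closed linear span of $\mathcal A$, for locally uniform convergence, satisfies*
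$$|g(w)|\le C\Big(\sup_{U_r}|g|\Big)\max_\nu|a_\nu(w)|\qquad(w\in\Theta).$$

*Proof.* These functions $g$ form a Banach space $\mathcal E$ under the supremum norm. Fix $w_0\in\Theta$. The local ring of holomorphic germs at $w_0$ is Noetherian, so finitely many $a_\nu\in\mathcal A$ generate the ideal $\mathfrak a$ generated by $\mathcal A$.

Krull's intersection theorem gives $\mathfrak a=\bigcap_s(\mathfrak a+\mathfrak m^s)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathfrak a+\mathfrak m^s$ is a linear condition on finitely many Taylor coefficients, so it survives locally uniform limits. Hence every $g\in\mathcal E$ has its germ in $\mathfrak a$.

It follows that $\mathcal E$ is the union, over integers $s\ge1$, of the closed, convex, symmetric sets
$$\{g\in\mathcal E:\ |g|\le s\max_\nu|a_\nu|\text{ on }U_r\cap\{\|w-w_0\|<1/s\}\}.$$
By Baire's theorem, one of them has interior and therefore contains a ball about zero. This proves the inequality near $w_0$. Finitely many such neighborhoods cover $\Theta$. ∎

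**Lemma 4.** *Fix $\ell$ and $C_0$. There are $C,\kappa>0$ such that*
$$\operatorname{vol}\{x\in X^\ell:|g(x)|\le\eta\}\le C\eta^\kappa\qquad(0<\eta<1)$$
*whenever $g$ is holomorphic on $X_r^\ell$, real at real points, bounded by $C_0$, and satisfies $\max_{X^\ell}|g|\ge1/2$.*

*Proof.* These functions form a compact family by Montel's theorem. Take a member $g_0$ and a point $x_0\in X^\ell$. Since $g_0\not\equiv0$, some real directional derivative $\partial_v^sg_0(x_0)$ with $s\ge0$ is nonzero. Thus $|\partial_v^sg|\ge c_0>0$ on a ball about $x_0$, for all $g$ near $g_0$.

If $s=0$, the sublevel set misses this ball when $\eta<c_0$. If $s\ge1$, we use the one-dimensional sublevel estimate [4]: a real function on an interval with $|g^{(s)}|\ge c_0$ satisfies $|\{|g|\le\eta\}|\le C_s(\eta/c_0)^{1/s}$. Apply it on lines parallel to $v$ and integrate. A finite cover of the pairs $(g_0,x_0)$ completes the proof. ∎

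### A.2 Recent inputs suffice uniformly in the weights

*Proof of Lemma 1.* Regard $(\partial_jZ_w(x))_j$ as a matrix with $D=n(m+1)$ rows and infinitely many columns. Let $\Delta_{I,J}(w,x)$ be its minor with rows $I$ and columns $J$. By Lemma 2 and multilinearity, on the complex domains we have
$$|\Delta_{I,J}|+|\partial_l\Delta_{I,J}|\le C\mu^{|j|}\quad(j\in J),\qquad|\partial_l\Delta_{I,J}|\le C\mu^{|l|}.\tag{1}$$

For $1\le s\le D$, let $\mathcal A_s$ consist of the functions $\Delta_{I,J}(\cdot,x)$, where the minor has size $s$ and $x$ is a finitely supported sequence in $X$.

The closed span of $\mathcal A_s$ also contains $\Delta_{I,J}(\cdot,x)$ and $\partial_l\Delta_{I,J}(\cdot,x)$ for complex $x\in X_r^T$. To see this, apply to $\Delta_{I,J}(\cdot,x)$ a continuous linear functional that annihilates $\mathcal A_s$. The result is holomorphic in $x$ and vanishes on $X^T$, so it vanishes identically, together with its derivatives. The Hahn–Banach theorem gives the claim.

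Apply Lemma 3 to each $\mathcal A_s$, and let $A_s(w)$ be the largest modulus of the selected functions. For $w\in\Theta$ and minors of size $s$, the bounds (1) then hold with an additional factor $CA_s(w)$. Choose $\ell$ to exceed the ages of all columns and all nonzero inputs appearing in the finitely many selected functions.

Now fix $w\in\Theta$ with $Z_w$ nonconstant. Let $s$ be the largest size of a minor that does not vanish identically in $x$. Then $A_s(w)>0$. Choose a selected triple $(I,J,x^*)$ attaining $A_s(w)$, and put
$$M=\frac{\Delta_{I,J}(w,\cdot)}{A_s(w)},\qquad m_{ij}=\frac{\Delta_{I,J[i\to j]}(w,\cdot)}{A_s(w)}.$$
Here $J[i\to j]$ replaces column $i$ by column $j$.

Where $M\ne0$, the columns in $J$ form a basis of the column space, so Cramer's rule gives (a). The strengthened form of (1) gives (b), with a constant independent of $\ell$.

Finally, $|M(x^*)|=1$. By (b), changing the inputs of age greater than $\ell$ within $X$ changes $M$ by at most $C\mu^\ell$. Increase $\ell$ until this is at most $1/2$. Lemma 4 then applies for every choice of the older inputs, which gives (c). ∎

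### A.3 Absorbing the distant past

*Proof of Proposition 1.* We may assume that $Z_w$ is nonconstant and $T>k$, since otherwise the answers are equal. Choose $\eta=(\sigma/2)^{c_1}$, with $c_1$ so large that
$$\eta<\min\{1/5,r/4\},\qquad\sigma^{-d\ell}C(5\eta)^\kappa\le\mu^{8\ell},\tag{2}$$
where $C$ is the constant in Lemma 1(c). For any fixed large constant $C_1$, we may also assume
$$k\ge2\ell,\qquad\mu^{k/2}\le\eta^2/C_1.\tag{3}$$
Otherwise the claimed bound exceeds $\sqrt2$ for a suitable $c$, and there is nothing to prove.

**A vector field for each block.** For $\tau\in[0,1]$, put
$$x^\tau=(x_1,\dots,x_k,\tau x_{k+1},\dots,\tau x_T).$$
Let $S$ delete the most recent input, and set $b_*=\lfloor k/(2\ell)\rfloor$. For $0\le b<b_*$, *block $b$* consists of the ages $b\ell+1,\dots,(b+1)\ell$. Define
$$M_b(\tau,x)=M(S^{b\ell}x^\tau).$$

Write $i+b\ell$ for coordinate $i$ with its age increased by $b\ell$, and similarly for subtraction. Where $M_b\ne0$, define a vector field $V_b$ by
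$$(V_b)_{i+b\ell}=-\frac1{M_b}\sum_{|j|>k}m_{i,j-b\ell}(S^{b\ell}x^\tau)\,x[j]\qquad(i\in J),$$
with all other components zero. Here $x[j]$ is the scalar coordinate $j$ of $x$. Lemma 1(a) gives
$$(\partial_\tau+V_b\cdot\nabla)\,Z_w(S^{b\ell}x^\tau)=0.$$

By the recurrence and the chain rule, $Z_w(x^\tau)$ is a smooth function of $Z_w(S^{b\ell}x^\tau)$ and $x_1,\dots,x_{b\ell}$. The field $V_b$ does not move those inputs. Therefore
$$(\partial_\tau+V_b\cdot\nabla)\,Z_w(x^\tau)=0.\tag{4}$$

**Choosing the first usable block.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Put
$$\pi_b=\chi(M_b/\eta)\prod_{b'<b}\big(1-\chi(M_{b'}/\eta)\big),\qquad V=\sum_{b<b_*}\pi_bV_b.$$
The field $V$ is smooth. If some $|M_b|\ge2\eta$, then $\sum_b\pi_b=1$, and (4) holds with $V$ in place of $V_b$.

For $b\le b_*$, let
$$F_b(\tau)=\{x:|M_{b'}(\tau,x)|\le4\eta\text{ for all }b'<b\}.$$
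Both $\pi_b$ and its derivatives vanish outside $F_b(\tau)$. By Lemma 1(b),
$$\|\pi_bV_b\|_\infty\le C\eta^{-1}\mu^{k-b\ell}\mathbf 1_{F_b},\qquad|\operatorname{div}(\pi_bV_b)|\le C(b+1)\eta^{-2}\mu^{k-b\ell}\mathbf 1_{F_b},\tag{5}$$
where $\|\cdot\|_\infty$ denotes the largest absolute coordinate.

Let $x$ have density $q$. Each coordinate has conditional density at most $1/\sigma$ given any subset of the others, because mixtures preserve this bound. A block therefore has density at most $\sigma^{-d\ell}$ given all older inputs. Moreover, $M_b$ does not depend on younger blocks. Integrating out blocks $0,1,\dots,b-1$ in order, and using Lemma 1(c) and (2), we obtain
$$\Pr(F_b(\tau))\le\mu^{8\ell b}.\tag{6}$$
The same bound holds with the threshold $5\eta$ in place of $4\eta$.

**The flow preserves the answer.** Multiply $V$ by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[-B-r/2,B+r/2]^{dT}$ and has compact support in $(-B-r,B+r)^{dT}$. Let $\Psi_\tau$ be the resulting flow from time $0$.

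The blocks are disjoint and $b\ell\le k/2$, so (3) and (5) give $\|V\|_\infty\le C\eta/C_1$. By Lemma 1(b), each $M_b$ changes along the flow at rate at most $C\|V\|_\infty+C\mu^{k/2}$. Take $C_1$ large enough that both of these quantities are at most $\eta$.

A path starting in $X^T$ then stays where the cutoff equals $1$. If it starts outside $F_{b_*}(0)$, some $|M_b|$ stays above $3\eta$ throughout. Hence
$$Z_w\big((\Psi_\tau x)^\tau\big)=Z_w(x^{\le k})\qquad\text{for }x\in X^T\setminus F_{b_*}(0),\ \tau\in[0,1].\tag{7}$$
By (6), the exceptional set has probability at most $\mu^{4k-8\ell}\le C\mu^{2k}$. Since $\operatorname{Hel}^2\le2\operatorname{TV}$,
$$\operatorname{Hel}\big(Z_w(\Psi_1x),Z_w(x^{\le k})\big)\le C\mu^k.\tag{8}$$

**The flow almost preserves the input law.** Where $q>0$, the bounds (5) give
$$\frac{|\operatorname{div}(qV)|}{q}\le C\eta^{-2}\sum_{b<b_*}(b+1)\mu^{k-b\ell}\,\mathbf 1_{F_b}\Big(1+\sum_{i\in\text{block }b}|\partial_i\log q|\Big).\tag{9}$$
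By Hölder's inequality, (6) and Definition 2, the product of the last two factors has $L^2(q)$ norm at most $C\sigma^{-1}\mu^{2\ell b}$. Summing over $b$ yields
$$\big\|\operatorname{div}(qV)/q\big\|_{L^2(q)}\le C\sigma^{-1}\eta^{-2}\mu^k.\tag{10}$$

Put $\psi=\sqrt q$ and $\Gamma_\tau=\Psi_\tau\circ\Psi_1^{-1}$. The operator
$$\mathcal U_\tau g=(g\circ\Gamma_\tau)(\det D\Gamma_\tau)^{1/2}$$
is unitary on $L^2(\mathbb R^{dT})$. We have $\mathcal U_1\psi=\psi$, while $\mathcal U_0\psi$ is the square root of the density of $\Psi_1x$. Liouville's formula gives
$$\frac d{d\tau}\mathcal U_\tau\psi=\mathcal U_\tau\big(V\cdot\nabla\psi+\tfrac12\psi\operatorname{div}V\big).$$
Since $\nabla\psi=0$ wherever $\psi=0$, the $L^2$ norm of this derivative is half the left side of (10). Integrating in $\tau$,
$$\operatorname{Hel}(x,\Psi_1x)\le C\sigma^{-1}\eta^{-2}\mu^k.$$

Applying $Z_w$ cannot increase Hellinger distance. Combining this with (8) and $\eta=(\sigma/2)^{c_1}$ proves the proposition. ∎

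### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\delta=(2/\sigma)^c\mu^k$. We may assume $\delta<1$. Given the same history, the next query and label have the same law in both runs. Given these as well, Proposition 1 shows that the two laws of the answer have affinity
$$\int\sqrt{dP\,dQ}\ge1-\delta^2/2.$$
Integrating out the steps from last to first, the transcripts have affinity at least $(1-\delta^2/2)^N\ge1-N\delta^2/2$. Therefore $\operatorname{TV}\le\operatorname{Hel}\le\sqrt N\delta$.

Take a maximal coupling of the transcripts. When they agree, the output weights are the same. Contraction on the convex set $\mathcal H$ then gives
$$\|y-y^k\|\le L_f\lambda^k\max_{h\in\mathcal H}\|h\|$$
on every input sequence in $X$. For large $c'$, both this quantity and $\sqrt N\delta$ are at most $\varepsilon$. ∎

*Proof of Theorem 2.* Constants may now depend on $\sigma$ and $E$. Suppose first that the queries lie in a countable set.

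**Reduction to one example.** Switch the examples from truncated to recurrent one at a time. For a single switch, condition on the seed, the labels and all other examples. What remains is a deterministic procedure that makes at most $E$ adaptive queries to one sequence $x$ with a diffuse density $q$. Pad it to exactly $E$ queries. It suffices to bound the total variation distance between its two lists of answers by $C\mu^k$.

Running $E$ copies of the model in parallel gives an analytic $\lambda$-stable model with weights $\mathbf w\in\Theta^E$. Apply the construction in Section A.3 to it. As before, we may assume (3). For each of the countably many possible query lists $\mathbf w$, this gives $M^{\mathbf w}$, $V^{\mathbf w}$, $\Psi^{\mathbf w}$ and $F_b^{\mathbf w}$. If $Z_{\mathbf w}$ is constant, take $V^{\mathbf w}=0$ and $F_b^{\mathbf w}=\emptyset$.

**A simultaneous bound.** By Lemma 1(b), the functions $M^{\mathbf w}$ are bounded, uniformly Lipschitz, and uniformly approximable by functions of finitely many inputs. They therefore contain a finite $\eta$-net for the supremum norm on sequences in $X$. Applying (6) with threshold $5\eta$ to the members of the net gives
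$$\Pr\Big(\bigcup_{\mathbf w}F_b^{\mathbf w}(\tau)\Big)\le C\mu^{8\ell b}.$$
Thus $G=X^T\setminus\bigcup_{\mathbf w}F^{\mathbf w}_{b_*}(0)$ has probability at least $1-C\mu^{2k}$. From (9) and Hölder's inequality, we also get
$$\int\sup_{\mathbf w}|\operatorname{div}(qV^{\mathbf w})|\,dx\le C\mu^k\qquad(0\le\tau\le1).\tag{11}$$

**Transporting an event.** Fix a measurable set $A$ of answer lists. Let $A_{\mathbf w}$ consist of those $x\in G$ for which the truncated run queries $\mathbf w$ and receives answers in $A$.

For $x\in A_{\mathbf w}$, identity (7) and induction over the queries show that the run on $(\Psi^{\mathbf w}_\tau x)^\tau$ has the same queries and answers as the truncated run on $x$. For fixed $\tau$, the sets $\Psi^{\mathbf w}_\tau(A_{\mathbf w})$ are therefore disjoint. Put
$$g(\tau)=\sum_{\mathbf w}\int_{\Psi^{\mathbf w}_\tau(A_{\mathbf w})}q.$$
Then $g(0)\ge\Pr_{\rm trunc}(A)-C\mu^{2k}$ and $g(1)\le\Pr_{\rm recurr}(A)$. The derivative of each summand is the integral of $\operatorname{div}(qV^{\mathbf w})$ over the same set. Disjointness and (11) give $|g(1)-g(0)|\le C\mu^k$. Taking the supremum over $A$ proves the countable case.

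**Continuous updates.** Round each query to a finite net of $\Theta$. The bound just proved does not depend on the net. Conditionally on the seed and labels, the rounded transcripts converge pointwise to the original ones as the mesh tends to zero. Total variation is lower semicontinuous under weak convergence, so the bound passes to the limit. ∎

## B Proofs from Section 4

Both proofs use the scalar model $\phi(h,x)=\lambda h+(1-\lambda)x$, with $X=\mathcal H=[-1,1]$. Random inputs are independent and equal to $3/4$ plus the jitter of Section 2.2 with $\rho=1/4$. They lie in $[1/2,1]$.

*Proof of Proposition 2.* Take $\Theta=[0,1]$ and $p=(w-h)^2/2$. With step size $1/t$, the output is the average of the $N$ observed states. Call it $R$ in the recurrent run and $R'$ in the truncated run. On identical inputs,
$$R\ge R'+\Delta,\qquad\Delta=(1-\lambda)\lambda^k/2.$$

The variance of $R'$ is at most $1/(4N)$. By Chebyshev's inequality, some interval of length $2/\sqrt N$ contains $R'$ with probability at least $3/4$. Hence some interval $[a,a+\Delta)$ contains it with probability at least
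$$\frac{3/4}{1+2/(\sqrt N\Delta)}\ge\frac14\min\{1,\sqrt N\Delta\}.$$
The claim follows from
$$\Pr(R\ge a+\Delta)-\Pr(R'\ge a+\Delta)\ge\Pr(a\le R'<a+\Delta).\qquad∎$$

*Proof of Proposition 3.* Take $w=(u,v)\in[-1,1]^2$, initialization $(1,0)$, prediction $v$, and loss
$$p=\tfrac12u^2+u^2v(h-1)+2v^2-v^4.$$
The first step gives $(u,v)=(0,1-h)$, where $h$ is the state on the first example. Afterwards $u$ stays zero and $v\leftarrow4v^3-3v$. Writing $\theta=\arcsin(1-h)$, we obtain
$$v_N=(-1)^{N-1}\sin(3^{N-1}\theta).$$

For (i), take $N=1+\lceil k\log_3(1/\lambda)\rceil$, and condition on every input of the first example except $x_{k+1}$. This fixes the truncated prediction. In the recurrent run, $0\le1-h\le(1+\lambda)/2$. The conditional law of $\theta$ thus has density at most $C\lambda^{-k}$ and is supported on an interval of length at most $C\lambda^k$.

Since $3^{N-1}\lambda^k\ge1$, the density of $3^{N-1}\theta$ modulo $2\pi$ is at most $C$. The recurrent prediction therefore lies within $\varepsilon_0$ of any given number with probability at most $C\sqrt{\varepsilon_0}$. This is at most $1/2$ for small $\varepsilon_0$.

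For (ii), set every input to $1$. Then $\theta=\arcsin\lambda^k$ in the truncated run and $\theta=\arcsin\lambda^T$ in the recurrent run. Choose the first $N\ge1$ with $3^{N-1}\arcsin\lambda^k\ge\pi/6$. This angle is at most $\pi/2$, and $N\le2+k\log_3(1/\lambda)$. The truncated prediction has magnitude at least $1/2$, while the recurrent prediction tends to zero as $T\to\infty$. We may take $\varepsilon_0=1/4$.

For (iii), keep the random inputs and use $\phi(h,x)=\lambda h+(1-\lambda)\zeta(x)$. Here $\zeta:\mathbb R\to[0,1]$ is $C^\infty$, with $\zeta(0)=0$ and $\zeta=1$ on $[1/2,1]$. Both runs are then exactly those of (ii), under every coupling. ∎
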